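# The Complexity of Minimizing Bregman Distances on Exponentially Large Event Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** — We determine the cost of minimizing a scale-invariant Bregman distance $B_\alpha$ under linear constraints when the event space is exponentially large, the features are binary and the default distribution is uniform. When the fit to the constraints is measured to inverse-polynomial accuracy, the family falls into three classes under randomized polynomial-time reductions. For $\alpha<1$ the problem is equivalent to maximizing weighted sums of features, together with an average that uniform samples estimate. For $\alpha=1$ it is equivalent, as was essentially known, to approximating the partition function. For $\alpha>1$ it is equivalent to approximately counting the events in a halfspace. The classes strictly increase in difficulty unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For exact constraints with a relatively interior target, solved to exponential precision, every $\alpha<1$ is tractable whenever the log partition function is, while every $\alpha>1$ is #P-hard for the marginals of the Boolean cube. We also give approximation schemes for such constraints, which cover every $\alpha>1$ on the bases of a matroid.

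## 1 Introduction

In this paper we ask which Bregman distances can be minimized when the event space is too large to list. Lafferty, Della Pietra and Della Pietra [16] proposed learning algorithms that alternate between selecting a feature and minimizing a Bregman distance subject to the selected constraints. They singled out the family $B_\alpha$, which Csiszár [7] characterized by scale invariance. It contains the Itakura-Saito distortion ($\alpha=0$), the Kullback-Leibler divergence ($\alpha=1$) and the mean-squared or Gini criterion ($\alpha=2$). Each iteration of their scaling algorithm sums over all events. For the random fields that motivated the method [8], and for sequences, parses and trees, this sum has exponentially many terms.

The case $\alpha=1$ is well understood. Singh and Vishnoi [19] showed that computing maximum entropy distributions is essentially equivalent to computing partition functions, and Straszak and Vishnoi [20] extended the algorithm to the boundary for many polytopes. Other distances give models that do not factor. Mensch and Blondel [17] showed that, among separable entropies, only Shannon's is compatible with the usual dynamic programming recursion, and work on structured prediction has largely turned to surrogates [5]. We know of no counterpart of [19] for any $\alpha\neq1$.

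Our main result supplies this counterpart for every rational $\alpha$, for binary features and a uniform default. At inverse-polynomial accuracy, Shannon entropy lies between an easier class and a harder one.

| Distance | Equivalent problem |
|---|---|
| $\alpha<1$ | maximization, and the partition function with *absolute* error |
| $\alpha=1$ | the partition function with *relative* error |
| $\alpha>1$ | tail probabilities with *relative* error |

At exponential precision there is again a threshold at $\alpha=1$. For interior targets, every $\alpha<1$ can be handled in polynomial time on chains, parses and spanning trees. Every $\alpha>1$ is #P-hard even where the maximum entropy model consists of independent bits.

The reductions work by recovering, from the Bregman projections, an integral transform of the distribution of a weighted sum of features. How stably this transform can be inverted determines the class.

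Several ingredients come from earlier work. The one-dimensional duality formulas belong to the theory of risk measures [9, 18]. Writing power laws as mixtures of exponentials is familiar in physics [3] and numerical analysis [4]. That modified ensembles can detect what the Gibbs ensemble misses is the theme of [6]. The closest relative of our #P-hardness theorem is that of Gopalan, Nisan and Roughgarden [13] for the polytope of Chow parameters, which corresponds to $\alpha=\infty$. We follow their use of the ellipsoid method.

## 2 Bregman Distance on a Large Space

A *space* is a set $X$ with $|X|\le2^m$, together with features $g:X\to\{0,1\}^n$. We put $N=m+n$. The default distribution $u$ is uniform, $E$ denotes expectation under $u$, and a measure $p$ is described by its density $\rho=p/u$. The rational number $\alpha$ is fixed, and all constants and polynomials may depend on it. Elementary functions are evaluated to polynomially many bits.

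Let
$$f_\alpha(t)=\frac{t^\alpha-\alpha t+\alpha-1}{\alpha(\alpha-1)},$$
with the limiting cases $f_0(t)=t-1-\log t$ and $f_1(t)=t\log t-t+1$. For measures $p,q$ with densities $\rho,\rho'$, set
$$B_\alpha(p,q)=E\left[f_\alpha(\rho)-f_\alpha(\rho')-f_\alpha'(\rho')(\rho-\rho')\right].$$
By scale invariance this agrees with the distance in [16] up to a positive factor depending only on $\alpha$ and $|X|$.

For $\alpha\ne1$ let $\beta=\alpha/(\alpha-1)$. Thus $\beta>1$ if $\alpha>1$, and $\beta<1$ if $\alpha<1$. For a nonnegative function $y$ write $\|y\|_\gamma=(Ey^\gamma)^{1/\gamma}$, read as the geometric mean when $\gamma=0$. For a probability distribution $p$ and $h>0$, the condition $B_\alpha(p,u)\le h$ says that
$$\|\rho\|_\alpha\le c(h)\quad(\alpha>1),\qquad \|\rho\|_\alpha\ge c(h)\quad(\alpha<1),$$
where $c(h)=(1+\alpha(\alpha-1)h)_+^{1/\alpha}$, or $e^{-h}$ when $\alpha=0$. Hölder's inequality and its reverse give
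$$E\rho\ell\le\|\rho\|_\alpha\|\ell_+\|_\beta\quad(\alpha>1),\qquad E\rho\ell\ge\|\rho\|_\alpha\|\ell\|_\beta\quad(\alpha<1,\ \ell>0),\tag{1}$$
with equality when $\rho$ is proportional to $\ell_+^{\beta-1}$.

Finally, let $\psi(\ell)=(\ell_+^\beta-1)/\beta$, or $\log\ell$ when $\beta=0$. For $\alpha<1$ and $\ell>0$,
$$\psi(\ell)=\frac1{\Gamma(1-\beta)}\int_0^\infty\left(e^{-t}-e^{-t\ell}\right)t^{-\beta-1}\,dt,\tag{2}$$
since both sides vanish at $\ell=1$ and have derivative $\ell^{\beta-1}$.

## 3 The Basic Computational Problem

Let $K_h$ be the set of feature expectations $E_pg$ of probability distributions with $B_\alpha(p,u)\le h$. It is a compact convex subset of $[0,1]^n$.

**Definition 1** *The problem* Fit$_\alpha$ *is, given rational $b\in\mathbf R^n$, $h>0$ and $\epsilon>0$, to compute the Euclidean distance from $b$ to $K_h$ within $\epsilon$.*

This asks how closely the constraints $E_pg=b$ can be met within a given Bregman distance. The target $b$ need not be feasible. Bisection on $h$ gives the minimum Bregman distance, up to a relaxation of the constraints by $O(\epsilon)$. Exact constraints are treated in Sections 5 and 6.

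For rational $\theta\in\mathbf R^n$, integer $w\in\mathbf Z^n$ and $t\in\mathbf Z$, put
$$M(\theta)=\max_x\theta\cdot g(x),\qquad Z(\theta)=Ee^{\theta\cdot g},\qquad T_w(t)=u\{w\cdot g\ge t\}.$$

**Definition 2** Peak *is the problem of computing $M(\theta)$ and $e^{-M(\theta)}Z(\theta)$, each within $\epsilon$.* Partition *is that of computing $Z(\theta)$ within a factor $1\pm\epsilon$.* Tail *is that of computing $T_w(t)$ within a factor $1\pm\epsilon$.*

In this section and the next, the *size* of an instance is the sum of $N$, $1/\epsilon$, the bit length of the input, and the $\ell_1$ norm of $b$, $\theta$ or $w$. A *reduction* is a randomized algorithm, polynomial in this size, whose only access to the space is through queries of polynomial size to the other problem.

**Theorem 3** *There are reductions in both directions, valid on every space, between* Fit$_\alpha$ *and*

1. Peak, *if $\alpha<1$;*
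2. Partition, *if $\alpha=1$;*
3. Tail, *if $\alpha>1$.*

Part 2 is the theorem of [19] in our formulation. The second quantity in Peak is the mean of a variable with values in $[0,1]$. So for $\alpha<1$ it suffices to maximize and to sample from the default. If every pattern in $\{0,1\}^n$ occurs as a feature vector, maximization is trivial and sampling alone suffices.

**Theorem 4** Peak *reduces to* Partition, *and* Partition *reduces to* Tail. *There is a family of spaces on which* Fit$_\alpha$ *takes randomized polynomial time for $\alpha<1$ and is NP-hard for $\alpha\ge1$. There is another on which it takes randomized polynomial time for $\alpha\le1$ and is NP-hard for $\alpha>1$. Hardness is under randomized reductions.*

## 4 Reduction to a Single Constraint

We first replace the $n$ constraints by one. Let $\sigma(v,h)=\max_{y\in K_h}v\cdot y$.

**Lemma 5** Fit$_\alpha$ *is equivalent to computing $\sigma(w,h)$ within $\epsilon$ for integer $w$.*

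*Proof:* The function $\sigma$ is homogeneous and $\sqrt n$-Lipschitz in $v$, so integer vectors of polynomial norm approximate all directions well enough. For a unit vector $v$ and $R\ge2\sqrt n$,
$$R-\sigma(v,h)\le\operatorname{dist}(Rv,K_h)\le R-\sigma(v,h)+n/R .$$
This gives $\sigma$ from distances.

Conversely, $\operatorname{dist}(b,K_h)$ is the maximum over the unit ball of the concave Lipschitz function $\phi(v)=v\cdot b-\sigma(v,h)$. The average of $\phi$ over a ball of radius $\eta$ has gradient equal to the mean of $(n/\eta)\phi(v+\eta e)e$, where $e$ is a random unit vector [11]. Evaluation errors of $\eta^2/n$ bias this gradient by at most $\eta$. Projected stochastic gradient ascent therefore approximates the maximum in polynomial time. $\square$

For the rest of the section fix $w\ne0$ and write $s=w\cdot g$, $s^*=\max s$, $W=\|w\|_1$ and $T=T_w$. The values of $s$ are integers in $[-W,W]$. The letters $R$ and $1/\eta$ stand for sufficiently large polynomials in the size.

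**Lemma 6** *With $c=c(h)$,*
$$\sigma(w,h)=\begin{cases}\inf_\tau\ \tau+c\,\|(s-\tau)_+\|_\beta&\text{if }\alpha>1\\ \inf_{a>0}\ (h+\log Z(aw))/a&\text{if }\alpha=1\\ \inf_{\tau>s^*}\ \tau-c\,\|\tau-s\|_\beta&\text{if }\alpha<1.\end{cases}$$

*Proof:* For $\alpha\neq1$, introduce a multiplier $\tau$ for the constraint $E\rho=1$. There is no duality gap, because all constant densities near 1 satisfy the norm constraint. The inner supremum is given by (1), and is infinite when $\alpha<1$ and $\tau<s^*$. For $\alpha=1$, use a multiplier $1/a$ for the divergence and the Gibbs variational principle. $\square$

**Lemma 7** *For $\alpha>1$, computing $\sigma$ is equivalent to* Tail.

*Proof:* Put $G(\tau)=\|(s-\tau)_+\|_\beta$ and $F=G^\beta$.

Suppose first that Tail is available. Write
$$\tau+cG(\tau)=(\tau+G(\tau))+(c-1)G(\tau).$$
The second term is nonincreasing. The first is always at least $Es$, and equals $Es+O(W^2/R)$ at $\tau=-R$. So we may restrict $\tau$ to $[-R,W]$.

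Estimate $T(-W),\dots,T(W)$ within a factor $1\pm\eta$, and make the estimates monotone by taking running maxima from the right. They are then the tails of a measure, under which every nonnegative nondecreasing function has the correct integral within $1\pm\eta$. This gives a convex function $\hat G=(1\pm\eta)G$, and we minimize $\tau+c\hat G(\tau)$ by one-dimensional search. Both objectives equal $W$ at $\tau=W$, so $cG$ and $c\hat G$ are at most $W+R$ at their respective minimizers. The two minima therefore differ by $O(\eta R)$, however large $c$ is.

Conversely, suppose that we have estimates $\hat\sigma$ within $\eta\le1/4$. Every probability density has $1\le\|\rho\|_\alpha\le2^m$. Choose polynomially many $h_i$ so that each number in this range is at most some $c(h_i)$, and within a factor $1+\eta$ of it. Set
$$\hat G(\tau)=\max_i\frac{(\hat\sigma(w,h_i)-\tau)_+}{c(h_i)} .$$
By (1) and its equality case,
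$$G(\tau+\eta)/(1+\eta)\le\hat G(\tau)\le G(\tau-\eta).$$
Fix an integer $t\in[-W,W]$. If $\tau\ge t-3/4$, only events with $s\ge t$ contribute to these quantities. Hence
$$|\hat G(\tau)^\beta-F(\tau)|=O(\eta W^\beta)\,T(t).\tag{3}$$
On the same range, $F$ and its Lipschitz constant are $O(W^\beta)T(t)$.

We recover $T(t)$ from $F$ by fractional differentiation. Let $k=\lfloor\beta\rfloor+2$ and $\mu=k-\beta-1\in(0,1]$. Fix a piecewise polynomial $\varphi$ of class $C^{k+1}$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1,\infty)$, and put
$$\kappa(v)=\frac1{\Gamma(\beta+1)\Gamma(\mu)}\int_{-\infty}^v\varphi^{(k)}(z)(v-z)^{\mu-1}dz .$$
This explicit function is bounded and Lipschitz, and vanishes for $v\le1/4$. The beta integral and Taylor's formula give $\varphi(y)=\int\kappa(v)(y-v)_+^\beta\,dv$. Since $s$ is an integer,
$$T(t)=E\varphi(s-t+1)=\int_{1/4}^{2W+1}\kappa(v)F(t-1+v)\,dv .$$
By (3), a Riemann sum of mesh $\eta$ with $\hat G^\beta$ in place of $F$ has error $O(\eta W^{\beta+1})T(t)$. This is a relative error, as required. $\square$

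**Lemma 8** *For $\alpha<1$, computing $\sigma$ is equivalent to* Peak.

*Proof:* Put $G(\tau)=\|\tau-s\|_\beta$ for $\tau>s^*$. This function is increasing.

Suppose first that Peak is available. It gives $s^*$ by rounding. Requiring $\tau\ge s^*+\eta$ in Lemma 6 costs at most $\eta$. In
$$\tau-cG(\tau)=(\tau-G(\tau))+(1-c)G(\tau)$$
the second term is nondecreasing. The first is at least $Es$, and equals $Es+O(W^2/R)$ at $\tau=R$. So we may also require $\tau\le R$.

Now $\ell=\tau-s$ lies in $[\eta,2R]$. For such $\ell$, the integral (2) can be truncated to $1/\mathrm{poly}\le t\le\mathrm{poly}$ and replaced by a Riemann sum of polynomial length. The expectations needed are
$$Ee^{-t\ell}=e^{-t(\tau-s^*)}\cdot e^{-M(tw)}Z(tw),$$
with inverse-polynomial absolute error. This gives $E\psi(\ell)=\psi(G(\tau))$, and hence $G(\tau)$. A grid search in $\tau$ gives $\sigma$.

Conversely, suppose that $\sigma$ is available. Mixing a point mass at a maximizer with the fraction $c=c(h)$ of $u$ shows that
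$$s^*-2Wc\le\sigma(w,h)\le s^*.$$
This gives $s^*$. By (1),
$$G(\tau)=\inf_{h:\,c(h)>0}\frac{\tau-\sigma(w,h)}{c(h)} .$$
The density giving equality in (1) has $\|\rho\|_\alpha\ge(\tau-s^*)/(\tau+W)$. A geometric grid of values of $c$ therefore gives $G(\tau)$ to any inverse-polynomial accuracy, provided $\tau-s^*$ lies between $1/\mathrm{poly}$ and $\mathrm{poly}$.

Let $\gamma=1-\beta>0$ and $y=s^*-s$. The function $\psi(G(\tau))$ has derivative $E(\tau-s)^{-\gamma}$ and a polynomially bounded second derivative. A difference quotient at $\tau=s^*+1/v$ thus gives
$$J(v)=E(1+vy)^{-\gamma}$$
to any inverse-polynomial accuracy, for $1/\mathrm{poly}\le v\le\mathrm{poly}$. Let $P_0=u\{y=0\}$. Since $y$ is a nonnegative integer,
$$0\le J(v)-P_0\le\min(1,v^{-\gamma}),\tag{4}$$
so we also obtain $P_0$.

Rounding $\theta$ changes both quantities in Peak only slightly, so we may take $\theta=aw$ with $a$ inverse-polynomial. We need $Ee^{-ay}$. For $y>0$ and $\operatorname{Re}z=\gamma/2$,
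$$\int_0^\infty\frac{v^{z-1}dv}{(1+vy)^{\gamma}}=\frac{\Gamma(z)\Gamma(\gamma-z)}{\Gamma(\gamma)\,y^{z}},\qquad e^{-ay}=\frac1{2\pi i}\int_{\operatorname{Re}z=\gamma/2}\frac{\Gamma(z)}{(ay)^{z}}\,dz .$$
Therefore
$$Ee^{-ay}=P_0+\frac1{2\pi i}\int_{\operatorname{Re}z=\gamma/2}\frac{\Gamma(\gamma)\,a^{-z}}{\Gamma(\gamma-z)}\int_0^\infty(J(v)-P_0)\,v^{z-1}\,dv\,dz .$$
The outer integrand has modulus at most $a^{-\gamma/2}|\Gamma(z)|$. By Stirling's formula this decays exponentially in $|\operatorname{Im}z|$, so we may truncate at $|\operatorname{Im}z|=O(\log(1/(a\epsilon)))$. On that segment $1/\Gamma(\gamma-z)$ is only polynomially large.

By (4), truncating the inner integral to $[1/V,V]$ costs $O(V^{-\gamma/2})$, so a polynomial $V$ suffices. The remaining integrand has polynomially bounded derivatives, and errors in $J$ and $P_0$ are amplified only polynomially. A Riemann sum completes the reduction. $\square$

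*Proof of Theorem 3:* Parts 1 and 3 follow from Lemmas 5, 7 and 8. For part 2 we may assume $h\le m$. The bounds
$$aEs\le\log Z(aw)\le aEs+a^2W^2,\qquad as^*-m\le\log Z(aw)\le as^*$$
allow us to restrict $a$ in Lemma 6 to $[1/R,R]$, where a grid search gives $\sigma$. Conversely,
$$\log Z(aw)=\sup_{0<h\le m}\ \left(a\,\sigma(w,h)-h\right),$$
and rounding $h$ up to a multiple of $\eta$ costs at most $\eta$. $\square$

*Proof of Theorem 4:* The first reduction follows from
$$|M(\theta)-A^{-1}\log Z(A\theta)|\le m/A.\tag{5}$$
The second holds because $Z(aw)$, for $a>0$, is a positive combination of the tails of $s$. By Theorem 3 it remains to separate the three problems of Definition 2. Let $\chi$ be a Boolean formula in $k$ variables.

For the first family take $X=\{0,1\}^{k+1}$ with one feature. Let $g(z,0)=\chi(z)$, and let $g(z,1)=1$ only for $z=0$. Both values of $g$ occur, so sampling solves Peak. The probability that $g=1$ is $2^{-k-1}$ if $\chi$ is unsatisfiable, and at least twice that otherwise. An approximation of $Z(k+4)$ distinguishes these cases.

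For the second family, call $y\in\{0,1\}^{2k}$ *marked* if $y=(z,\mathbf 1-z)$ with $\chi(z)=1$. Let $\Lambda=8^k$, and let $|y|$ be the number of ones in $y$. The number of events with feature vector $y$ is $\Lambda^4$ if $|y|<k$, is $\Lambda$ if $y$ is marked, and is 1 otherwise. Then the number of events with $|y|\ge k$ is at most $4^k$ if $\chi$ is unsatisfiable, and at least $8^k$ otherwise.

Let $S_0(\theta)$ be the value that $|X|Z(\theta)$ would have with no marks. It is computed from the elementary symmetric polynomials in the $e^{\theta_i}$. Let $y^*$ indicate $k$ largest coordinates of $\theta$. For a marked $y\ne y^*$ there are $i,j$ with $y_i=1$, $y_j=0$ and $\theta_i\le\theta_j$. The terms of $S_0$ belonging to $y-e_i$ and $y+e_j$ have product at least $\Lambda^4e^{2\theta\cdot y}$. Hence
$$\Lambda e^{\theta\cdot y}\le S_0/\Lambda.$$
All such $y$ together contribute at most $4^{-k}S_0$.

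Testing whether $y^*$ is marked therefore gives $|X|Z(\theta)$ with relative error $4^{-k}$, and $\theta=0$ gives $|X|$. If more accuracy is requested, summing all $4^k$ terms takes time polynomial in $1/\epsilon$. So Partition is easy on this family, while Tail is NP-hard. $\square$

## 5 Exact Constraints

We now require $E_pg=b$ exactly. From here on, vectors are measured only by their bit length, written $\langle\cdot\rangle$. We assume that $\alpha\ne1$ and that $b$ is a rational point in the relative interior of $P=\operatorname{conv}g(X)$. It may be exponentially close to the boundary.

Let $q_\star$ minimize $B_\alpha(p,u)$ over probability distributions meeting the constraints. Write $\rho_\star$ for its density and $\Phi(b)$ for the minimum. An affine function $\ell=\lambda_0+\lambda\cdot g$, required to be positive on $X$ if $\alpha<1$, defines a measure $q_\ell$ with density $\ell_+^{\beta-1}$. This is the parametric family of [16], with a constant feature included. Put $\ell(b)=\lambda_0+\lambda\cdot b$. The dual objective is the concave function
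$$L(\ell)=\frac{\ell(b)-1-E\psi(\ell)}{\alpha-1}.$$
With $\ell_-=\max(-\ell,0)$, direct substitution gives
$$\Phi(b)-L(\ell)=B_\alpha(q_\star,q_\ell)+\frac{E\rho_\star\ell_-}{\alpha-1}.\tag{6}$$
The last term is nonnegative, and vanishes if $\alpha<1$.

A solution of *accuracy* $\epsilon$ consists of parameters $\ell$ with $\Phi(b)-L(\ell)\le\epsilon$, together with the value $\Phi(b)$ within $\epsilon$.

**Theorem 9** *Consider rational targets $b$ in the relative interior of $P$.*

1. *Let $\alpha<1$. Suppose that $\log Z(\theta)$ can be computed within $\epsilon$ in time polynomial in $N$, $\langle\theta\rangle$ and $\log(1/\epsilon)$. Then a solution of accuracy $\epsilon$, with $\sum_x|q_\ell(x)-q_\star(x)|\le\epsilon$, can be computed in time polynomial in $N$, $\langle b\rangle$ and $\log(1/\epsilon)$.*
2. *Let $\alpha>1$, $X=\{0,1\}^n$ and $g(x)=x$. With $\epsilon$ given in binary, computing either the value or the parameters to accuracy $\epsilon$ is #P-hard.*

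The hypothesis of part 1 holds whenever $Z$ is given by a circuit of polynomial size in the $e^{\theta_j}$ that adds, multiplies and divides positive numbers. Floating point arithmetic with polynomially many bits then suffices. This includes the forward and inside algorithms, fields of bounded treewidth, and spanning trees [12].

We use the ellipsoid method in the following form [14, §4.3]. A concave Lipschitz function can be maximized over a convex body with a known interior ball, given approximate evaluation and membership. The time is polynomial in the dimension and in the logarithms of the radii, the Lipschitz constant and the inverse accuracy. We need one bound in order to apply it.

**Lemma 10** *There is $R=2^{\mathrm{poly}(N,\langle b\rangle)}$ such that $L$ attains the value $\Phi(b)$ at some $\ell_\star$ with coefficients at most $R$ in absolute value. If $\alpha<1$, then $\ell_\star\ge1/R$ on $X$.*

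*Proof:* The facets of $P$ are defined by integer inequalities of polynomial bit length, and each has slack at least $2^{-\mathrm{poly}}$ at $b$. Hence $b=(1-\delta)b'+\delta Eg$ for some $b'\in P$ and $\delta=2^{-\mathrm{poly}}$. There is thus a feasible density $\rho^\circ\ge\delta$. By Slater's condition the dual optimum is attained, with $\rho_\star=(\ell_\star)_+^{\beta-1}\le2^m$ and
$$E\rho^\circ\ell_\star=\ell_\star(b)=E\rho_\star^\alpha .\tag{7}$$
If $\alpha>1$, then $\ell_\star\le2^{m(\alpha-1)}$, and (7) gives $\ell_\star\ge-2^{m\alpha}/\delta$.

If $\alpha<1$, then $\ell_\star\ge2^{-m(1-\alpha)}$. Also $E\rho_\star^\alpha\le\max(1,\delta^\alpha)$, by Jensen's inequality when $\alpha\ge0$ and by comparison with $\rho^\circ$ when $\alpha<0$. So (7) bounds $\ell_\star$ from above.

In both cases the values of $\ell_\star$ on $X$ are at most $2^{\mathrm{poly}}$ in absolute value. By Cramer's rule its coefficients can be chosen of that size. $\square$

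*Proof of Theorem 9:* For part 1, maximize $L$ over the set of $\ell$ with coefficients at most $2R$ and $\min\ell\ge1/(2R)$. This set contains a ball around the constant 1, and $L$ is $2^{\mathrm{poly}}$-Lipschitz on a neighborhood of it. Membership is tested by (5) with $A$ exponentially large.

To evaluate $L$ within $\eta$, let $D$ be a large multiple of $\log(nR/\eta)$. Truncate (2) to $2^{-D}\le t\le2^D$, and divide this range into dyadic intervals $[A,2A]$. The integrand is analytic and bounded by $2^{O(D)}$ on the disc $|t-3A/2|\le A$. Gaussian quadrature with $O(D)$ nodes on each interval therefore has total error at most $2^{-D}$, uniformly in the value of $\ell$.

Taking expectations, we need only $O(D^2)$ numbers of the form
$$Ee^{-t\ell}=\exp\left(-t\lambda_0+\log Z(-t\lambda)\right)\in(0,1],$$
each to $O(D)$ bits. These are available by hypothesis, so we obtain a solution of any prescribed accuracy. The densities of $q_\star$ and $q_\ell$ are at most $2^{\mathrm{poly}}$, and $f_\alpha''\ge2^{-\mathrm{poly}}$ on that range. So (6) gives the bound on $\sum_x|q_\ell(x)-q_\star(x)|$ after polynomially many more bits.

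For part 2, suppose first that the value is available. Let
$$\nu(b)=(1+\alpha(\alpha-1)\Phi(b))^{1/\alpha}.$$
This is the least norm $\|\rho\|_\alpha$ of a feasible density, so it is convex in $b$ and lies in $[1,2^n]$. For any affine $\ell$, (1) shows that $\|\ell_+\|_\beta$ is the least $y\ge0$ at which
$$H(y)=\max_{b\in[0,1]^n}\left(\ell(b)-y\,\nu(b)\right)$$
is nonpositive. Mixing with $u$ does not increase the norm, so restricting $b$ to $[\eta,1-\eta]^n$ changes $H$ by at most $4\eta\max|\ell|$. The ellipsoid method thus evaluates $H$ to exponential precision. Since $H$ has slope at most $-1$, bisection gives $\|\ell_+\|_\beta$ to exponential precision.

In particular we can compute $F(\tau)=E(w\cdot x-\tau)_+^\beta$ for integer weights $w$ given in binary. Let $t$ be an integer, $k=\lfloor\beta\rfloor+1$ and $\eta\le1/(2k)$. Then
$$\sum_{i=0}^k(-1)^i\binom kiF\bigl(t+(i-1)\eta\bigr)=\eta^\beta\,u\{w\cdot x=t\}+O(\eta^k).$$
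Indeed, events with $w\cdot x<t$ contribute nothing, and those with $w\cdot x=t$ contribute only at $i=0$. The others contribute a function whose $k$-th derivative is $O(1)$. Since $k>\beta$, taking $\eta=2^{-Cn}$ for a large constant $C$ gives the exact number of solutions of $w\cdot x=t$. This is the #P-complete problem of counting subset sums.

Finally, the parameters determine the value. By (6) and $f_\alpha''(t)=t^{\alpha-2}$, exponentially small error makes $\ell_+$ exponentially close to $\rho_\star^{\alpha-1}$ at every event, and makes $E\rho_\star\ell_-$ exponentially small. Thus $\ell(b)=E\rho_\star\ell$ approximates $E\rho_\star^\alpha=\nu(b)^\alpha$. $\square$

## 6 A Sampling Algorithm

Exact constraints can still be treated with relative error when $\alpha>1$. Put
$$\ell_\theta=1+\theta\cdot(g-b),\qquad G(\theta)=\|(\ell_\theta)_+\|_\beta.$$
We will minimize $G$. Its minimizer may be exponentially large and its minimum exponentially small, so gradients with inverse-polynomial absolute error do not directly help. Instead we use random cuts whose validity does not depend on scale.

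**Algorithm 11 (Sampled Cuts)**

*Initial Data: A target $b$, a tolerance $\eta\le1/3$, and the ball of radius $\sqrt nR+1$ about the origin as the first ellipsoid.*

*Iterate $J$ times:*

1. *Let $\theta$ be the center of the ellipsoid. Estimate $G(\theta)$ within a factor $1\pm\eta$.*
2. *Draw the feature vectors of $k$ independent events $x_i$, with probabilities proportional to $(\ell_\theta)_+^\beta$.*
3. *Update the ellipsoid with the central cut*
$$\Bigl\{\theta':\ \frac1k\sum_{i=1}^k\frac{\ell_{\theta'}(x_i)}{\ell_\theta(x_i)}<1\Bigr\},$$
*stopping if this set is empty.*

*Output: For the center with the least estimate $\hat G$, the parameters $\ell=\hat G^{-\alpha}\ell_\theta$ and the value $(\hat G^{-\alpha}-1)/(\alpha(\alpha-1))$.*

**Theorem 12** *Let $b$ be rational and in the relative interior of $P$. A solution of accuracy $\epsilon(1+\Phi(b))$ can be found with probability at least $2/3$, in time polynomial in $N$, $\langle b\rangle$ and $1/\epsilon$, in each of these cases:*

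1. *$0\le\alpha<1$, feature vectors can be sampled from $u$ in polynomial time, and $M(\theta)$ can be computed in time polynomial in $N$ and $\langle\theta\rangle$;*
2. *$\alpha>1$, and* Tail *can be solved in randomized time polynomial in $N$, $\langle w,t\rangle$ and $1/\epsilon$.*

By (6), the model $q_\ell$ is then within $\epsilon(1+\Phi(b))$ of $q_\star$ in Bregman distance. Unlike Theorem 9, this does not assert closeness in total variation.

*Proof:* In case 1, restrict $\ell$ to have coefficients at most $2R$ and $\min\ell\ge\eta$, for an inverse-polynomial $\eta$. The function $\ell_\star+\eta$ is allowed, and loses at most $\eta/(1-\alpha)$. Since $\beta\le0$, the values of $\psi(\ell)$ lie in an interval of polynomial length. The superlevel sets of $\psi(\ell)$ are halfspaces in the features. By the Vapnik-Chervonenkis theorem [21], polynomially many samples therefore estimate $E\psi(\ell)$ within $\eta$ for all such $\ell$ at once. Maximize the resulting concave estimate of $L$ by the ellipsoid method.

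In case 2 we use Algorithm 11. The positive values of a rational $\ell$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, so tails on a geometric grid give $E\ell_+^\beta$ with small relative error. To restrict this expectation to a prescribed pattern of some features, subtract from $\ell$ a large multiple of the number of mismatches, which is affine in $g$. We can thus carry out step 2 one feature at a time, with any inverse-polynomial error in total variation [15].

By (1), $G(\theta)\ge G_\star:=1/\|\rho_\star\|_\alpha\ge2^{-m}$. Equality holds at the point $\theta_\star$ given by $\ell_{\theta_\star}=\ell_\star/\ell_\star(b)$. Its coordinates are at most $R$, since $\ell_\star(b)\ge1$ by (7). Let $S$ be the ball of radius $\eta2^{-m}/\sqrt n$ about $\theta_\star$. Then $G\le(1+\eta)G_\star$ on $S$.

Call a center $\theta$ *bad* if $G(\theta)>(1+3\eta)G_\star$. Fix a bad $\theta$ and any $\theta'\in S$, and let $Y=(\ell_{\theta'})_+/\ell_\theta$. Under the distribution of step 2, the mean of $Y^\beta$ is at most
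$$\bigl(G(\theta')/G(\theta)\bigr)^\beta\le(1-\eta)^\beta .$$
So $Y$ has mean at most $1-\eta$. The cut discards $\theta'$ only if the sample mean of $Y$ is at least 1. With $\beta'=\min(\beta,2)$, the von Bahr-Esseen inequality [2] bounds the probability of this by $8k^{1-\beta'}\eta^{-\beta'}$.

Choose a polynomial $J$ such that $J$ cuts reduce the volume of the ellipsoid below half that of $S$. Since $\beta'>1$, a polynomial $k$ makes the probability of discarding $\theta'$ at most $1/(20J)$, including sampling error. The expected fraction of $S$ discarded at bad centers is then at most $1/20$. With probability at least $9/10$, less than half of $S$ is so discarded, and then some center is not bad.

Consequently both $\hat G$ and the value of $G$ at the chosen center are $(1+O(\eta))G_\star$. Substitution gives
$$L(\ell)=\frac{(1+O(\eta))\,G_\star^{-\alpha}-1}{\alpha(\alpha-1)}=\Phi(b)-O(\eta)(1+\Phi(b)).$$
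The same estimate holds for the reported value. $\square$

Our last result shows that the hypothesis on Tail holds wherever partition functions can be approximated and a local sampler mixes rapidly for all parameters. Let $\mu_\theta$ be the Gibbs distribution with density $e^{\theta\cdot g}/Z(\theta)$. A chain with stationary distribution $\mu$ has *conductance* at least $\phi$ if the stationary flow into each set $A$ from its complement is at least $\phi\min(\mu(A),1-\mu(A))$.

**Theorem 13** *Suppose that $\log Z(\theta)$ can be estimated within $\epsilon$ in randomized time polynomial in $N$, $\langle\theta\rangle$ and $1/\epsilon$. Suppose also that $X$ carries a graph of degree at most $\Delta$, and that every $\mu_\theta$ is stationary for a chain along its edges with conductance at least $\phi$, where $\Delta$ and $1/\phi$ are polynomial in $N$. Then the hypothesis on* Tail *in case 2 of Theorem 12 holds.*

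*Proof:* Feature vectors can be sampled approximately from $\mu_\theta$ by fixing features with large weights, as above. Let $s=w\cdot g$, $A=\{s\ge t\}$ and $\pi(a)=\mu_{aw}(A)$. We can estimate $\pi(a)$ to constant accuracy by sampling.

If $\pi(0)\ge1/4$, sampling from $u$ estimates $T_w(t)$. If $A$ is nonempty then $\pi(m+2)\ge3/4$, so emptiness can be detected. In the remaining case we use bisection to find $a\ge0$ with $1/4\le\pi(a)\le3/4$. This takes polynomially many steps, because $\pi$ is $\|w\|_1$-Lipschitz.

Write $\mu=\mu_{aw}$. Every neighbor $x'\notin A$ of an event $x\in A$ has $\mu(x')\le\mu(x)e^{-a(s(x)-t)}$. Summing the flow into $A$ gives
$$\frac\phi4\le\Delta\sum_{x\in A}\mu(x)\,e^{-a(s(x)-t)}=\Delta\,\frac{e^{at}\,T_w(t)}{Z(aw)} .$$
The sum is the mean under $\mu$ of a variable in $[0,1]$, and it is at least $\phi/(4\Delta)$. Polynomially many samples therefore estimate it with small relative error. Multiplying by $e^{-at}Z(aw)$ gives $T_w(t)$. $\square$

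Both hypotheses hold for the bases of a matroid given by an independence oracle, with the element indicators as features. By [1], the basis-exchange walk has spectral gap at least the reciprocal of the rank for every $\theta$. Started from a basis of maximum weight it gives a sampler, and deletion and contraction then give $Z(\theta)$. For the cube, the required tail estimates are the classical approximate counts of knapsack solutions [10]. Theorem 12 thus gives a randomized approximation scheme for every $\alpha>1$ on matroid bases, including spanning trees, and for the problem shown to be #P-hard in Theorem 9.
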